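# Activation functions and the complexity of inference in layered belief networks with small weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the analytic activation functions $f$ that permit efficient approximate inference in layered belief networks of fixed depth. Individual weights are assumed to be sufficiently small, while the total weight at a unit is bounded by an arbitrary constant. With two layers, the likelihood has a fully polynomial randomized approximation scheme if the probability of each observed value is a log-concave function of the unit's input. With three or more layers, increasing $f$ and nonnegative weights, "log-concave" must be replaced by "concave". With three or more layers and weights of both signs, $f$ must be affine. In all other cases, once the bound on the total weight is large enough, approximation is #BIS-hard or NP-hard however small the individual weights are. In the tractable cases the simplest mean-field scheme of Bhattacharyya and Keerthi reduces to a convex program and bounds the likelihood from above. For networks that repeat one symmetric weight matrix, the algorithm for the concave and affine cases works at every depth.

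## 1. Introduction

A large class of belief networks (BNs) is obtained by passing a weighted sum of the parents of each unit through an activation function $f$. Sigmoid and noisy-or networks are the usual examples. Approximate inference is NP-hard for general BNs (Dagum & Luby, 1993). Mean-field methods rest on the hope that it becomes easier when each unit has many weak parents (Saul, Jaakkola, & Jordan, 1996).

Bhattacharyya and Keerthi (2001) developed such methods for every analytic $f$, using the expansion of Plefka (1982). They sought schemes that are independent of the activation function and can be made arbitrarily accurate, and they left the convergence of the expansion open. Their work raises a more basic question: for which $f$ does an efficient and arbitrarily accurate method exist at all?

Earlier guarantees do not answer this. Kearns and Saul (1998) and Ng and Jordan (2000) obtain errors that vanish with the width of a two-layer network, but not prescribed relative accuracy for arbitrary evidence. The variational upper bounds of Jaakkola and Jordan (1996) are also for two layers. Spectral criteria for Gibbs sampling require the overall interaction to be weak (Eldan, Koehler, & Zeitouni, 2022; Anari et al., 2024; Wang, 2026). For pairwise models it suffices to bound the largest eigenvalue of the interaction, by a result of Guo and Zhang (see Wang, 2026, Remark 1.4, and Guo, Spielman, & Zhang, 2026). The two-layer algorithm below is close to these results. In a deeper BN, however, the positive curvature of the log-posterior need not be small.

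In this paper we answer the question for layered networks with small individual weights and bounded total weights. The answer depends on the sign of a second derivative, and it changes between two and three layers. For example, in two-layer noisy-or networks negative findings can be absorbed exactly, and positive findings cause the difficulty (Heckerman, 1989). From three layers on, in our class, any number of positive findings can be handled efficiently, while negative findings are #BIS-hard. Feng and Guo (2023) found a related asymmetry for two-terminal reliability, which corresponds to a single finding with unrestricted weights.

Section 2 defines the networks. Section 3 states the classification and proves it, apart from two calculations given in the appendices. Section 4 treats the standard activation functions and shows that Plefka's series can diverge for every $f$.

## 2. Review of BNs and the Mean-field Approximation

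Let $I$ be a compact interval of length $|I|>0$. Let $f$ be nonconstant and analytic near $I$, with $f(I)\subset(0,1)$. We assume that $f$ can be evaluated to any number of bits in polynomial time, and that network parameters are rational. Put

$$f_1=f,\qquad f_0=1-f,\qquad \ell_s=\ln f_s,\qquad g=\ell_1-\ell_0 .$$

A network has $N$ units $S_i\in\{0,1\}$ in at most $D$ layers, numbered from the top. The units of the first layer, called roots, are independent with arbitrary priors in $(0,1)$. A unit $k$ in layer $t+1$ equals 1 with probability $f(M_k)$, where

$$M_k=h_k+\sum_{i\in\text{layer }t}w_{ki}S_i .$$

We require $M_k\in I$ in every state, so $\sum_i|w_{ki}|\le |I|$. We speak of an **$(\varepsilon,L)$-network** if also

$$|w_{ki}|\le\varepsilon,\qquad \sum_k|w_{ki}|\le L .$$

Fully connected layers of width $n$ with weights $O(1/n)$ are an example. So are sparse networks of large constant degree. We consider two families. In the **signed** family the weights may have either sign. In the **monotone** family $f$ is increasing and the weights are nonnegative.

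Fix a nonempty set $\Omega\subseteq\{0,1\}$. Any set of units may be visible. Visible roots take arbitrary values, and other visible units take values in $\Omega$. The likelihood $Z$ is the probability of these values, and $\langle\cdot\rangle$ denotes a posterior average.

An FPRAS is a randomized algorithm that estimates $Z$ within a factor $1\pm\xi$, with probability at least $3/4$, in time polynomial in the input length and $1/\xi$. Counting independent sets in graphs has no FPRAS unless NP = RP. Its restriction to bipartite graphs, #BIS, is a standard benchmark of hardness for approximate counting (Dyer, Goldberg, Greenhill, & Jerrum, 2004).

The Gibbs sampler resamples one uniformly chosen hidden unit at each step. Let $\operatorname{Var}_i$ denote variance conditional on all units except $i$. The sampler has relaxation time at most $\rho N$ if, for every function $F$,

$$\operatorname{Var}F\le\rho\,\mathcal E(F),\qquad \mathcal E(F)=\sum_{i\text{ hidden}}\langle\operatorname{Var}_iF\rangle . \tag{1}$$

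Finally, let $\operatorname{kl}(u,p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}$. The lowest-order scheme of Bhattacharyya and Keerthi estimates $-\ln Z$ by the minimum of

$$\widehat G_{11}(u)=\sum_k\operatorname{kl}\big(u_k,f(\overline M_k)\big),\qquad \overline M_k=h_k+\sum_iw_{ki}u_i .$$

Here $u\in[0,1]^N$ agrees with the visible values, and for a root $f(\overline M_k)$ stands for its prior.

## 3. Activation Functions and Inference in BNs

### 3.1 The Classification

The dividing line is the following.

**Concavity Condition.**

| | Monotone family | Signed family |
|---|---|---|
| $D=2$ | $\ln f_\sigma$ is concave on $I$ for all $\sigma\in\Omega$ | the same |
| $D\ge3$ | $f_\sigma$ is concave on $I$ for all $\sigma\in\Omega$ | $f$ is affine |

**Theorem 1.** *Fix a family, $f$, $\Omega$ and $D\ge2$.*

*(a) Suppose the condition holds. For every $L$ there is $C=C(f,L)$ such that, on $(\varepsilon,L)$-networks with $\varepsilon\le C^{-D}$, the Gibbs sampler has relaxation time at most $C^DN$ and $Z$ has an FPRAS.*

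*(b) Suppose the condition fails. There is $L$ such that, for every $\varepsilon>0$, an FPRAS for $Z$ on $(\varepsilon,L)$-networks would give one for #BIS. If in addition $\ln f_\sigma$ is not convex for some $\sigma\in\Omega$, such an FPRAS would imply NP = RP. This addition always applies when $\Omega=\{0,1\}$.*

Call a network **symmetric** if all its layers have the same index set and all transitions use one bias vector $h$ and one symmetric matrix $W$. The visible units may differ from layer to layer.

**Theorem 2.** *Suppose the condition for $D\ge3$ holds. There are $\varepsilon_0>0$ and $C$, depending only on $f$ and $I$, with the following property. On symmetric networks of arbitrary depth with $|w_{ki}|\le\varepsilon_0$, the Gibbs sampler has relaxation time at most $CN$ and $Z$ has an FPRAS.*

The next result needs neither small weights nor a bound $L$.

**Theorem 3.** *Under the Concavity Condition, $\min\widehat G_{11}$ is the value of a convex program, and*

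$$\min\widehat G_{11}\ \le\ -\ln Z\ \le\ \min\widehat G_{11}+\tfrac18\max_{s}\|\ell_s''\|_\infty\sum_{k,i}w_{ki}^2 .$$

When $|w_{ki}|\le\varepsilon$, the two bounds differ by $O(\varepsilon N)$. We prove Theorem 3 first, since it shows most simply where the condition comes from.

### 3.2 The Mean-field Approximation as a Bound

In each case of the condition, $\ell_\sigma$ is concave for $\sigma\in\Omega$. Thus the terms of $\widehat G_{11}$ belonging to roots and visible units are convex in $(u_k,\overline M_k)$. For every other unit, replace $\operatorname{kl}(u,f(M))$ by the following minorant.

- If $D=2$, use $0$.
- If $D\ge3$ and $f$ is affine, keep $\operatorname{kl}(u,f(M))$.
- In the remaining monotone case with $\Omega=\{1\}$, use $\inf_{p\le f(M)}\operatorname{kl}(u,p)$.
- In the remaining monotone case with $\Omega=\{0\}$, use $\inf_{p\ge f(M)}\operatorname{kl}(u,p)$.

These cases are exhaustive, because concavity of both $f_0$ and $f_1$ makes $f$ affine. Each minorant is jointly convex in $(u,M)$, since $\operatorname{kl}$ is jointly convex and the constraints on $(p,M)$ are convex. Call the resulting convex sum $G^\flat(u)$.

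We claim that $\min G^\flat=\min\widehat G_{11}$. Go through the hidden units from the top, and set $u_k=f(\overline M_k)$ whenever the minorant differs from the original term. The term of $G^\flat$ at $k$ stays zero. In the third case $u_k$ increases, and the terms of its children are nonincreasing in their inputs. The fourth case is symmetric, and in the first there are no children. So $G^\flat$ does not increase, and at the end it equals $\widehat G_{11}$.

The divergence of the posterior from the prior is $-\ln Z$. Order the units by layers, and let $\pi_k$ be the posterior probability of $S_k=1$ given the earlier units. The chain rule and Jensen's inequality give

$$-\ln Z=\sum_k\big\langle\operatorname{kl}(\pi_k,f(M_k))\big\rangle\ \ge\ G^\flat(\langle S\rangle)\ \ge\ \min\widehat G_{11}.$$

For the other bound, $-\ln Z$ is at most the divergence from the prior of the factorial distribution with means $u$. Under that distribution $S_k$ is independent of $M_k$, and $M_k$ has variance at most $\frac14\sum_iw_{ki}^2$. Taylor's theorem for $\ell_s$ at $\overline M_k$ finishes the proof of Theorem 3. ∎

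### 3.3 Gibbs Sampling under the Concavity Condition

We sum out the layers from the bottom and show that the log-likelihood of the evidence below a layer stays nearly concave. This is in the spirit of the preservation of log-concavity under marginalization (Brascamp & Lieb, 1976), although our joint distribution is not log-concave. Here and in Appendix B, $c$ and $C$ are positive constants depending only on $f$ and $L$, and $\varepsilon\le1$.

#### 3.3.1 Three Estimates

For a function on a binary cube write $\Delta_iF=F|_{x_i=1}-F|_{x_i=0}$. The *interaction matrix* of a function $H$ has entries $\Delta_i\Delta_jH$ off the diagonal and zeros on it.

**Lemma 1.** *There are absolute constants $\zeta_0,C_0>0$ such that the following holds. Consider the distribution proportional to $e^H$ on a cube. Let $J(x)$ be the interaction matrix of $H$, and let $v_i$ be the variance of $x_i$ given the other coordinates. Suppose $\sum_jJ_{ij}(x)^2\le\zeta\le\zeta_0$ for all $i,x$. Then for every $\Phi$ there is a vector-valued function $\alpha$ with*

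$$\operatorname{Var}\Phi\le\Big\langle 2\alpha\cdot\Delta\Phi+\alpha^TJ\alpha-(1-C_0\zeta)\sum_i\frac{\alpha_i^2}{v_i}\Big\rangle .$$

The proof, in Appendix A, adapts the two-spin argument of Wang (2026). That argument is an instance of the Bochner method of Boudou, Caputo, Dai Pra, and Posta (2006).

Let $x$ and $y$ denote states of the hidden units in layers $t$ and $t+1$. A subscript $x$ on an average, a variance, a covariance or $\mathcal E$ refers to the posterior of the layers below $t$, given $x$. Let $V_t(x)$ be the log-probability of the evidence in those layers given $x$, and let $J_t(x)$ be its interaction matrix. Then $V_D=0$ and

$$e^{V_t(x)}=\sum_ye^{U(x,y)+V_{t+1}(y)},\qquad U(x,y)=\sum_{k\in\text{layer }t+1}\ell_{S_k}(M_k(x)). \tag{2}$$

Since $U$ is affine in $y$, the law of $y$ given $x$ has interaction matrix $J_{t+1}(y)$.

Let $x^i$ be $x$ with unit $i$ flipped, and put $s_i=1-2x_i$. The posterior given $x^i$ has density

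$$R_i(y)=\frac{e^{U(x^i,y)-U(x,y)}}{\langle e^{U(x^i,y)-U(x,y)}\rangle_x}$$

with respect to the posterior given $x$. For $t=D$ put $R_i=1$. The bound on outgoing weights gives $|U(x^i,y)-U(x,y)|\le C$. Hence $c\le R_i\le C$ and $|\Delta_iV_t|\le C$.

Let $\nu_k$ be the posterior probability of $S_k=1$ given the higher layers and the rest of its own layer, and let $v_k=\nu_k(1-\nu_k)$. In layer $t+1$,

$$\ln\frac{\nu_k}{1-\nu_k}=g(M_k)+\Delta_kV_{t+1}(y). \tag{3}$$

In any layer, conditioning on the lower layers as well changes the log-odds by at most $C$. Thus $v_k$ is within a constant factor of $\operatorname{Var}_kS_k$. Except at roots, $v_k\ge c$.

For a function $F$ of layer $t$ and the layers below it, put $\overline F(x)=\langle F(x,\cdot)\rangle_x$. Then

$$\Delta_i\overline F=d_i+\eta_i,\qquad d_i=\langle R_i\Delta_iF\rangle_x,\qquad \eta_i=s_i\operatorname{Cov}_x\big(R_i,F(x,\cdot)\big). \tag{4}$$

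With the higher layers held fixed, the preceding bounds give

$$v_id_i^2\le C\langle\operatorname{Var}_iF\rangle_x . \tag{5}$$

Let $W$ be the matrix of weights from the hidden units of layer $t$ to all units of layer $t+1$. For a vector $a$ define

$$R_a=\sum_is_ia_iR_i,\qquad \Gamma_{ij}=s_is_j\operatorname{Cov}_x(R_i,R_j),\qquad \Lambda=W^T\operatorname{diag}\big(\langle\ell''_{S_k}(M_k)\rangle_x\big)W .$$

**Lemma 2.** *Fix $x$, and suppose $\operatorname{Var}_x\Phi\le\langle|\Delta\Phi|^2\rangle_x$ for all functions $\Phi(y)$. Then, with $C_1=C_1(f,L)$:*

*(i) $\Delta_kR_a=g'(M_k)(Wa)_k+e_k$ for hidden $k$, where $\langle|e|^2\rangle_x\le C_1\varepsilon|a|^2$;*

*(ii) $\|J_t(x)-\Gamma-\Lambda\|\le C_1\sqrt\varepsilon$, and $\sum_jJ_t(x)_{ij}^2\le C_1\varepsilon$ for every $i$.*

Here $\|\cdot\|$ is the operator norm. The proof is in Appendix B.

The next lemma uses the Concavity Condition. It says that the negative curvature of a hidden unit's log-probability cancels the positive curvature produced by its fluctuations.

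**Lemma 3.** *Under the Concavity Condition, for every hidden non-root $k$, every state and all real $\alpha,b$,*

$$2\alpha g'b-\frac{\alpha^2}{v_k}+b^2\big(\nu_k\ell_1''+(1-\nu_k)\ell_0''\big)\le-\tfrac45(\alpha-f'b)^2 ,$$

*where derivatives are evaluated at $M_k$.*

*Proof.* Drop the index $k$, and put $p=f(M)$ and $r=(\nu-p)/(p(1-p))$.

We first show that $rf''\le0$. If $D=2$ then $r=0$, and if $f$ is affine then $f''=0$. In the monotone case with $\Omega=\{1\}$, (2) writes $e^{V_t(x)}$ as an increasing function of $x$ times the mean of $e^{V_{t+1}}$ under a product distribution whose means increase with $x$. By induction every $V_t$ is nondecreasing. So (3) gives $r\ge0$, while $f''\le0$. For $\Omega=\{0\}$ both signs are reversed.

Differentiation gives $g'=f'/(p(1-p))$ and

$$vg'^2+\nu\ell_1''+(1-\nu)\ell_0''=rf''-r^2f'^2,\qquad vg'-f'=(1-\nu-p)\,rf' . \tag{6}$$

Put $X=\alpha-vg'b$ and $Y=rf'b$. By the first identity and $v\le\frac14$, the left side of the lemma is at most $-4X^2-Y^2$. By the second, $(\alpha-f'b)^2\le(|X|+|Y|)^2\le\frac54(4X^2+Y^2)$. ∎

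#### 3.3.2 Induction over the Layers

Let $A_t(x)$ be the matrix $\big(f'(M_k(x))w_{ki}\big)$, restricted to hidden units of layers $t+1$ and $t$. Its squared norm is at most $\|f'\|_\infty^2L|I|$. For $\lambda\in(1,2]$ define

$$P_D=\mathrm{Id},\qquad P_t(x)=\mathrm{Id}+\lambda A_t(x)^T\langle P_{t+1}(y)\rangle_xA_t(x). \tag{7}$$

These matrices measure how much the network amplifies a small perturbation.

**Proposition 1.** *Assume the Concavity Condition, and suppose $\|P_t(x)\|\le B$ for all $t,x$, where $B\ge1$. Put $\kappa=(\lambda-1)/(8B)$. If $\varepsilon\le c\kappa^2$, then (1) holds with $\rho=C/\kappa$.*

*Proof.* We prove two statements by downward induction on $t$. The first is that every row of $J_t(x)$ has squared length at most $C_1\varepsilon$. The second is that for all $x$, all vectors $a$ and all functions $F$ of the layers below $t$,

$$\operatorname{Var}_xF+2a\cdot\eta+a^TJ_t(x)a\le2\kappa\,a^TP_t(x)a+\rho\,\mathcal E_x(F), \tag{8}$$

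with $\eta$ as in (4). Both are trivial for $t=D$.

Assume them for $t+1$. Taking $F=0$ gives $J_{t+1}\preceq2\kappa B\,\mathrm{Id}\preceq\mathrm{Id}$. We may assume $C_1\varepsilon\le\zeta_0$ and $C_0C_1\varepsilon\le\frac12$. Lemma 1 then gives

$$\operatorname{Var}_x\Phi\le\langle2\alpha\cdot\Delta\Phi-|\alpha|^2\rangle_x\le\langle|\Delta\Phi|^2\rangle_x .$$

So Lemma 2 applies and proves the first statement.

Now $\operatorname{Var}_xF+2a\cdot\eta+a^T\Gamma a=\operatorname{Var}_x(F+R_a)$. By Lemma 2(ii) and conditioning on $y$, the left side of (8) is at most

$$\langle\operatorname{Var}_yF\rangle_x+\operatorname{Var}_x(\overline F+R_a)+a^T\Lambda a+C_1\sqrt\varepsilon|a|^2, \tag{9}$$

where $\overline F(y)=\langle F(y,\cdot)\rangle_y$. Apply Lemma 1 to $\overline F+R_a$. Writing $d,\eta'$ for the vectors in (4) at layer $t+1$, we have

$$\Delta_k(\overline F+R_a)=d_k+\eta'_k+e_k+g'(M_k)(Wa)_k .$$

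We bound the resulting terms in three groups.

- For each $y$, the induction hypothesis (8) bounds $\operatorname{Var}_yF+2\alpha\cdot\eta'+\alpha^TJ_{t+1}\alpha$.
- The terms of $a^T\Lambda a$ from visible units are nonpositive.
- For a hidden unit, $\langle\ell''_{S_k}\rangle_x=\langle\nu_k\ell_1''+(1-\nu_k)\ell_0''\rangle_x$, so Lemma 3 applies with $b=(Wa)_k$.

Put $\beta=A_t(x)a$. Using $v_k\ge c$, we find that (9) is at most

$$\rho\langle\mathcal E_y(F)\rangle_x+C_1\sqrt\varepsilon|a|^2+\Big\langle2\kappa\,\alpha^TP_{t+1}\alpha+2\alpha\cdot(d+e)+C\varepsilon|\alpha|^2-\tfrac45|\alpha-\beta|^2\Big\rangle_x . \tag{10}$$

Put $\kappa'=\kappa/(1+2\|f'\|_\infty^2L|I|)$. If the constant in $\varepsilon\le c\kappa^2$ is small enough, then

$$2\alpha\cdot(d+e)+C\varepsilon|\alpha|^2\le\kappa'|\alpha|^2+\frac4{\kappa'}\big(|d|^2+|e|^2\big).$$

The positive matrix $\Xi=2\kappa P_{t+1}+\kappa'\mathrm{Id}$ has norm at most $3\kappa B$. Therefore

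$$\alpha^T\Xi\alpha\le\lambda\beta^T\Xi\beta+\frac{\lambda}{\lambda-1}\|\Xi\|\,|\alpha-\beta|^2\le\lambda\beta^T\Xi\beta+\tfrac34|\alpha-\beta|^2 .$$

The last term is absorbed by the negative term in (10). Moreover $\lambda\kappa'|\beta|^2\le\kappa|a|^2$, and Lemma 2(i) gives

$$C_1\sqrt\varepsilon|a|^2+\frac4{\kappa'}\langle|e|^2\rangle_x\le\kappa|a|^2 .$$

So (10) is at most

$$2\kappa\big(|a|^2+\lambda\beta^T\langle P_{t+1}\rangle_x\beta\big)+\rho\langle\mathcal E_y(F)\rangle_x+\frac4{\kappa'}\langle|d|^2\rangle_x .$$

The first term is $2\kappa\,a^TP_ta$. By (5), the last is at most $C/\kappa$ times the part of $\mathcal E_x(F)$ that comes from layer $t+1$. This proves (8), with one value $\rho=C/\kappa$ for all layers.

It remains to treat the roots, whose posterior has interaction matrix $J_1$. Combining Lemma 1, (4) and (8) in the same way,

$$\operatorname{Var}F\le\rho\langle\mathcal E_x(F)\rangle+\Big\langle2\alpha\cdot d+|\alpha|^2-\tfrac12\sum_i\frac{\alpha_i^2}{v_i}\Big\rangle\le\rho\langle\mathcal E_x(F)\rangle+4\sum_i\langle v_id_i^2\rangle .$$

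Now (5) gives (1). ∎

**Proof of Theorem 1(a).** With $\lambda=2$, (7) gives $B\le C^D$. Proposition 1 then bounds the relaxation time. The logarithm of the smallest posterior probability is polynomially bounded in the input length, so the sampler mixes in polynomial time.

To estimate $Z$ we use the reduction of Jerrum, Valiant, and Vazirani (1986), proceeding from the top layer down. Estimate the marginal of the next hidden unit, fix the unit at a value of probability at least $1/3$, and continue. If $S^*$ is the final state, then $Z$ is the prior probability of $S^*$ divided by the product of these conditional marginals.

Each intermediate distribution is the posterior of a network in the same class. Indeed, the completed layers can be deleted, the current layer becomes the layer of roots, and roots may be fixed at either value. Hence every marginal can be estimated to relative error $O(\xi/N)$ in polynomial time. ∎

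### 3.4 Networks of Arbitrary Depth

To prove Theorem 2 we may take $L=|I|$. It suffices to find $\lambda$ and $B$ depending only on $f$ and $I$, since the reduction above preserves symmetric networks. From (7),

$$a^TP_t(x)a=\sum_{j=0}^{D-t}\lambda^j\big\langle|A_{t+j-1}\cdots A_ta|^2\big\rangle_x . \tag{11}$$

If $f$ is affine, then $\|A_t\|\le|f'|\,|I|=\max f-\min f<1$, and any $\lambda$ close enough to 1 works.

Otherwise the family is monotone and $\Omega$ has one element. Replacing $S$ by $1-S$, $f(M)$ by $1-f(-M)$ and $h$ by $-h-W\mathbf 1$ exchanges the two possibilities. So assume that $\Omega=\{1\}$ and $f$ is concave. Now $\|A_t\|$ may be large, but we show that long products contract. Inequalities between vectors or matrices in this subsection are entrywise.

Let $T(u)=f(h+Wu)$ and $\chi=1-\min f$. The iterates $u^0=0$, $u^{j+1}=T(u^j)$ increase to a fixed point $u^*$. The nonnegative matrices $Q_j=\operatorname{diag}f'(h+Wu^j)$ decrease with $j$. Since $T(0)\ge(1-\chi)u^*$, concavity gives $T(su^*)\ge(1-\chi(1-s))u^*$ for $s\in[0,1]$. Hence $u^j\ge(1-\chi^j)u^*$. By concavity again, for $j\ge1$,

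$$Q_jWu^j\le T(u^j)-T(0)\le\chi u^*\le\frac{\chi}{1-\chi^j}\,u^j .$$

So for some $j_0$ depending only on $\chi$, the spectral radius of $Q_{j_0}W$ is at most $(1+\chi)/2$. Because $W$ is symmetric, the same bound holds for $\|Q_{j_0}^{1/2}WQ_{j_0}^{1/2}\|$. As $Q_j\le Q_{j_0}$ for $j\ge j_0$, we can fix $m$, depending only on $f$ and $I$, such that

$$\|Q_{m-1}W\cdots Q_0W\|^2\le\tfrac14 . \tag{12}$$

Let $X^0,X^1,\dots$ be the full states of layers $t,t+1,\dots$ under the posterior given $x$. Let $Y^0=0,Y^1,\dots$ be a run of the network without evidence. The proof of Lemma 3 showed that $\nu_k\ge f(M_k)$, and visible non-roots equal 1. We can therefore couple the two processes so that $X^j\ge Y^j$. Since $f'$ decreases, the matrix $A_{t+j}$, padded with zeros, is at most $\widehat Q_jW$, where $\widehat Q_j=\operatorname{diag}f'(h+WY^j)$.

Put $\delta_j=\max_k\mathbb E|(WY^j-Wu^j)_k|$. Then $\delta_0=0$, and conditional independence within a layer gives

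$$\delta_{j+1}\le\sqrt{\varepsilon|I|}+|I|\,\|f'\|_\infty\,\delta_j .$$

Thus $\delta_j\le C\sqrt\varepsilon$ for $j\le m$.

For $a\ge0$, expand $|\widehat Q_{m-1}W\cdots\widehat Q_0Wa|^2$ as a sum over pairs of paths. Each term is a nonnegative coefficient times a product of $2m$ entries of the $\widehat Q_j$. The mean of that product is within $C\sqrt\varepsilon$ of the corresponding product of entries of the $Q_j$. Replacing a general $a$ by its entrywise absolute value, we obtain from (12), for small $\varepsilon$,

$$\big\langle|A_{t+m-1}\cdots A_ta|^2\big\rangle_x\le\big(\tfrac14+C\sqrt\varepsilon\,\|W\|^{2m}\big)|a|^2\le\tfrac12|a|^2 .$$

This holds for every $t$ and $x$, and the layers form a Markov chain under the posterior. Hence the $j$th average in (11) is at most $C2^{-j/m}|a|^2$. The choice $\lambda=2^{1/(2m)}$ proves Theorem 2. ∎

### 3.5 Hardness when the Condition Fails

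We prove Theorem 1(b) by building blocks of roots that have two phases, and using the phases as binary variables. This strategy follows Sly (2010). Mean-field blocks were used in this way by Galanis, Kalavasis, and Kandiros (2024). It suffices to treat small rational $\varepsilon$.

**Detectors.** A *detector* is a subnetwork that reads the average $z\in[0,1]$ of a set of roots and multiplies their likelihood by $e^{\Psi(z)}$. Take a rational point $b$ in the interior of $I$ and a small rational $\delta>0$. A visible unit with input $b+\delta z$ and value $\sigma$ is a detector, with

$$\Psi(z)=\ell_\sigma(b+\delta z). \tag{13}$$

If the condition fails for $D=2$, we can choose $\sigma,b,\delta$ so that $\Psi''>0$.

For $D\ge3$, take a hidden unit with input $b+\delta z$. Give it $n_0$ visible children with value $\sigma$, each having no other parent, weight $\pm\varepsilon$, and an interior rational bias $b'$ with $f'(b')\ne0$. Summing over the hidden unit gives

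$$\Psi(z)=\text{const}+\ln\big(1+\tau f(b+\delta z)\big),\qquad \tau=\Big(\frac{f_\sigma(b'\pm\varepsilon)}{f_\sigma(b')}\Big)^{n_0}-1 .$$

The sign of $\Psi''$ is that of $\tau f''(1+\tau f)-\tau^2f'^2$. So $\Psi''>0$ when $\tau f''(b)>0$ and $|\tau|$ and $\delta$ are small.

In the signed family $\tau$ can have either sign, so any non-affine $f$ will do. In the monotone family $\tau>0$ for $\sigma=1$ and $\tau<0$ for $\sigma=0$. The requirement is then $f_\sigma''(b)>0$, and failure of the condition provides such $\sigma$ and $b$. For a small fixed $\tau_0$ we can arrange $\tau_0\le|\tau|\le2\tau_0$ with $n_0\varepsilon=O(1)$.

In both constructions $(\ln\Psi'')''=O(\delta^2)$. We can therefore fix $\delta$ and an integer $K$, independently of $\varepsilon$, such that

$$\Psi''>0\ \text{ and }\ |(\ln\Psi'')''|\le1\ \text{ on }[0,1],\qquad K\Psi''(\tfrac12)>4 . \tag{14}$$

**Blocks.** A block consists of $n$ roots with common prior log-odds $\theta$, and $Kn$ detectors reading their average $z$. Let $\mathsf H$ be the binary entropy and put $\varphi=\mathsf H+K\Psi$. Up to normalization, the posterior weight of $z$ is

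$$\exp\big(n(\varphi(z)+\theta z)+O(\ln n)\big). \tag{15}$$

The sign of $\varphi''$ is that of $Kz(1-z)\Psi''(z)-1$. By (14), $z(1-z)\Psi''(z)$ is strictly log-concave. So $\varphi''$ is positive on an interval $(z_1,z_2)$ containing $\frac12$, and negative outside its closure.

By continuity there is $\theta^*$ for which $\varphi(z)+\theta^*z$ has equal maxima on $[0,z_1]$ and $[z_2,1]$. This function then has exactly two global maximizers, $z_-\in(0,z_1)$ and $z_+\in(z_2,1)$, and its second derivative is negative at both.

Call $s=\mathbf 1[z>\frac12]$ the *phase* of the block. For large $n$ and $|\theta-\theta^*|\le n^{-2/3}$, (15) has two consequences.

1. Except with probability $e^{-c\sqrt n}$, $z$ is within $n^{-1/4}$ of $z_-$ or $z_+$.
2. The log-odds of the phase equal $n(\theta-\theta^*)(z_+-z_-)+O(\ln n)$.

These log-odds increase with $\theta$ at rate at most $n$, and they are computed from sums of at most $n+1$ terms. Bisection on the prior therefore achieves any target of absolute value at most $n^{1/4}$ to within $1/n$, in polynomial time. The resulting $\theta$ lies in the window above. With target 0, the conditional means of $z$ in the two phases give $z_\pm$ to within $O(n^{-1/4})$.

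**The reduction.** Given a graph with $m$ vertices and an accuracy $\xi$, use one block for each vertex. For each edge, add $q$ detectors reading the average of the $2n$ roots of its two blocks. Let their function $\Psi_1$ be strictly convex or strictly concave. If the block averages are exactly $z_\pm$, with phases $s$ and $s'$, then $\Psi_1$ takes the value

$$c_0+c_1(s+s')+c_2ss',\qquad c_2=\Psi_1(z_+)+\Psi_1(z_-)-2\Psi_1\Big(\frac{z_++z_-}2\Big)\ne0 .$$

The three coefficients can be computed to within $O(n^{-1/4})$. Choose $q=O(m+\ln(1/\xi))$ with $e^{-q|c_2|}\le\xi2^{-m}$.

Suppose first that the graph is bipartite, with sides $\mathcal A$ and $\mathcal B$. Take $\Psi_1=\Psi$, so that $c_2>0$. Set the phase log-odds to $-q(c_1+c_2)\deg(i)$ for $i\in\mathcal A$, and to $-qc_1\deg(j)$ for $j\in\mathcal B$. A configuration of phases then has weight proportional to

$$\exp\Big(-qc_2\sum_{\text{edges }ij}s_i(1-s_j)\Big).$$

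This equals 1 when $\{i\in\mathcal A:s_i=1\}\cup\{j\in\mathcal B:s_j=0\}$ is independent. Otherwise it is at most $\xi2^{-m}$.

Suppose next that $\ell_\sigma$ is not convex for some $\sigma\in\Omega$. Then (13) supplies a strictly concave $\Psi_1$, so that $c_2<0$. For an arbitrary graph, set the log-odds to $-qc_1\deg(i)$. The weight is now proportional to $\exp(qc_2\sum_{\text{edges }ij}s_is_j)$, which again selects the independent sets.

In both cases take $n=\lceil(Cqm^2/\xi)^4\rceil$, where $C$ is large and may depend on $\varepsilon$. The likelihood $Z$ is the product of the block likelihoods times the mean, under independent blocks, of the factors from the edges. Replacing block averages by $z_\pm$, and allowing for errors in the coefficients and log-odds, causes relative error $O(qm^2n^{-1/4})$. Exceptional blocks cause relative error at most $me^{-c\sqrt n+O(qm^2)}$. So $Z$, divided by a factor computable in polynomial time, is the number of independent sets up to relative error $O(\xi)$.

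All weights have absolute value at most $\varepsilon$. The total weight leaving a root is at most $K\delta+1$, and that leaving any other unit is at most $n_0\varepsilon=O(1)$. Thus $L$ is independent of $\varepsilon$.

Finally, $f\ell_1''+(1-f)\ell_0''=-f'^2/(f(1-f))$, so $\ell_0$ and $\ell_1$ cannot both be convex. This proves Theorem 1(b). ∎

## 4. Examples

The table applies Theorem 1 to standard activation functions. "FPRAS" holds for every $L$ and sufficiently small $\varepsilon$. Hardness holds for some $L$ and every $\varepsilon$.

| Activation and family | Findings | $D=2$ | $D\ge3$ |
|---|---|---|---|
| sigmoid or probit, signed | any $\Omega$ | FPRAS | NP-hard |
| sigmoid with $I\subset[0,\infty)$, monotone | positive | FPRAS | FPRAS |
| noisy-or, monotone | positive | FPRAS | FPRAS |
| noisy-or, monotone | negative | exact | #BIS-hard |
| noisy-or, monotone | both | FPRAS | NP-hard |
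| affine, signed | any $\Omega$ | FPRAS | FPRAS |

For noisy-or, $f(M)=1-e^{-M}$ and $I\subset(0,\infty)$. A symmetric noisy-or network is a discrete-time epidemic on a weighted contact graph, with imported infections and no immunity. Theorem 2 samples its history given any set of positive observations, over any time horizon. The reproduction number may be any constant, provided individual contacts are weak enough in terms of that constant and the range of importation rates.

### 4.1 Plefka's Series

Plefka's function is

$$G(u,\gamma)=-\ln\sum_Se^{-\gamma E(S)+\theta\cdot S}+\theta\cdot u ,$$

where $E$ is the negative log-probability, the sum is over hidden states, and $\theta$ is chosen to produce the means $u$. Bhattacharyya and Keerthi asked whether its Taylor series in $\gamma$ has radius of convergence greater than 1. Small individual weights do not ensure this, even in the tractable cases.

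**Proposition 2.** *For every $f$ there is $L$ such that, for every $\varepsilon>0$, some signed two-layer $(\varepsilon,L)$-network has radius less than 1 at its true posterior means.*

*Proof.* We use the argument of Yang and Lee (1952). Choose $\sigma$ and an interior point $b$ with $\ell_\sigma''(b)\ne0$. For small $\delta$ put

$$\psi(z)=\ell_\sigma\big(b+\delta(z-\tfrac12)\big)+\ell_\sigma\big(b-\delta(z-\tfrac12)\big)-2\ell_\sigma(b),$$

and choose an integer $K$ with $K|\psi(1)|>2\ln2$. Take $n$ roots with prior $\frac12$ and average $z$. Attach $Kn$ pairs of visible units with value $\sigma$ and inputs $b\pm\delta(z-\frac12)$. This is a $(\delta/n,2K\delta)$-network.

By symmetry the posterior means are $\frac12$, and $\theta=0$ for all real $\gamma$. So $G$ differs by an affine function of $\gamma$ from $-nF_n(\gamma)$, where

$$F_n(\gamma)=\frac1n\ln\Big(2^{-n}\sum_Se^{\gamma Kn\psi(z)}\Big).$$

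Suppose the radius is at least 1 for infinitely many $n$. These $F_n$ are holomorphic on the unit disc, vanish at 0, and have real part at most $K\|\psi\|_\infty$. Hence a subsequence has a holomorphic limit. For real $\gamma$ the limit is $\max_z[\mathsf H(z)-\ln2+\gamma K\psi(z)]$. It vanishes near $\gamma=0$, because $\psi(z)=O((z-\frac12)^2)$. It is positive at one of $\gamma=\pm\frac12$. This contradicts the identity theorem. ∎

## 5. Discussion

For layered networks with small weights, the activation function decides whether accurate inference remains possible at every fixed total weight. With three or more layers and findings of both kinds, only affine activations allow it, unless NP = RP. So under that assumption no activation-independent scheme can be both efficient and arbitrarily accurate on this class. In the tractable cases, Gibbs sampling gives arbitrary accuracy, and $\widehat G_{11}$ gives deterministic bounds on both sides.

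The results have limits. We have not optimized the threshold for $\varepsilon$, and for general networks it decreases exponentially with depth. The approximation scheme is randomized, and connections that skip layers are not treated. When $\Omega=\{\sigma\}$, $f_\sigma$ is log-convex and the condition fails, we prove only #BIS-hardness. The hardness proof also uses freely chosen root priors, which for sigmoid and noisy-or networks amounts to a choice of root biases.

## Appendix A: Proof of Lemma 1

Let $\nu_i$ be the mean of $x_i$ given the other coordinates, and put $\mathcal L\phi=\sum_i(x_i-\nu_i)\Delta_i\phi$. This operator is self-adjoint and its kernel consists of the constants. So we can solve $\mathcal L\phi=\Phi-\langle\Phi\rangle$. Put $\alpha_i=v_i\Delta_i\phi$. Both $\langle\alpha\cdot\Delta\Phi\rangle$ and $\langle(\mathcal L\phi)^2\rangle$ equal $\operatorname{Var}\Phi$, and therefore

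$$\operatorname{Var}\Phi=2\langle\alpha\cdot\Delta\Phi\rangle-\langle(\mathcal L\phi)^2\rangle .$$

The diagonal terms of $\langle(\mathcal L\phi)^2\rangle$ sum to $\sum_i\langle\alpha_i^2/v_i\rangle$. It is thus enough to show, for $i\ne j$ and an absolute constant $C$, that

$$\langle\Theta\,\Delta_i\phi\,\Delta_j\phi\rangle\ge-C\Big\langle J_{ij}^2\Big(\frac{\alpha_i^2}{v_i}+\frac{\alpha_j^2}{v_j}\Big)\Big\rangle,\qquad \Theta=(x_i-\nu_i)(x_j-\nu_j)+J_{ij}v_iv_j . \tag{16}$$

Condition on all coordinates except $i$ and $j$, so that $J=J_{ij}$ is a constant. Let $\xi_i,\xi_j$ be the two centred variables, $\omega_i,\omega_j$ their variances and $\varrho$ their covariance. Put $\omega=\omega_i\omega_j$.

Changing one variable changes the conditional probabilities of the other by a factor of at most $e^{|J|}$. Also $\varrho=(e^J-1)\Pr(1,0)\Pr(0,1)$. Hence

$$v_i=\omega_i(1+O(J)),\qquad \varrho=J\omega(1+O(J)).$$

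For binary variables $x_i-\nu_i=\xi_i-\varrho\,\xi_j/\omega_j$, so

$$\Theta=\Big(1+\frac{\varrho^2}{\omega}\Big)\xi_i\xi_j-\frac{\varrho\,\xi_i^2}{\omega_i}-\frac{\varrho\,\xi_j^2}{\omega_j}+Jv_iv_j .$$

This gives $\langle\Theta\rangle=O(J^2\omega)$ and $\langle|\Theta-\xi_i\xi_j|\rangle=O(J\omega)$. Using $\xi_i^2=\omega_i+(1-2\langle x_i\rangle)\xi_i$, we also obtain

$$\langle\Theta\xi_i\rangle=O(J\omega),\qquad\langle\Theta\xi_j\rangle=O(J\omega),\qquad\langle\Theta\xi_i\xi_j\rangle=\omega(1+O(J)).$$

Write $\Delta_i\phi=a+d\xi_j$ and $\Delta_j\phi=b+d\xi_i$, where $d=\Delta_i\Delta_j\phi$. If $\zeta_0$ is small, the left side of (16) is at least

$$\omega\Big(\tfrac12d^2-C|Jd|(|a|+|b|)-CJ^2|ab|\Big)\ge-C'J^2\omega(a^2+b^2).$$

Finally $\omega a^2\le\omega_i\langle(\Delta_i\phi)^2\rangle\le C\langle\alpha_i^2/v_i\rangle$, and likewise for $b$. Averaging over the other coordinates proves (16). ∎

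## Appendix B: Proof of Lemma 2

All averages are conditional on $x$. Put $T_{ij}=\sum_k|w_{ki}w_{kj}|$. This matrix has entries at most $\varepsilon L$ and row sums at most $L|I|$. In particular the matrix $(|w_{ki}|)$ has squared norm at most $L|I|$.

Changing $y_k$ from 0 to 1 multiplies $R_i$ by $\exp(g(M_k+s_iw_{ki})-g(M_k))$. Hence

$$s_i\Delta_kR_i=R_i\big(g'(M_k)w_{ki}+O(w_{ki}^2)\big).$$

The hypothesis of the lemma gives

$$\Gamma_{ii}=\langle(R_i-1)^2\rangle\le C\sum_kw_{ki}^2\le C\varepsilon .$$

Also $|e_k|\le C\sum_i|w_{ki}||a_i|(|R_i-1|+\varepsilon)$. Therefore

$$\langle|e|^2\rangle\le C\sum_ia_i^2(\Gamma_{ii}+\varepsilon^2)\le C\varepsilon|a|^2 ,$$

which is (i). Applying the hypothesis to $R_a$ now gives $\|\Gamma\|\le C$. Since $\Gamma$ is positive semidefinite,

$$\sum_j\Gamma_{ij}^2\le\|\Gamma\|\,\Gamma_{ii}\le C\varepsilon . \tag{17}$$

For $i\ne j$, let $x^{ij}$ be $x$ with both units flipped, and put

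$$B_{ij}=U(x^{ij},y)-U(x^i,y)-U(x^j,y)+U(x,y).$$

By (2), $J_t(x)_{ij}=s_is_j\ln\langle R_iR_je^{B_{ij}}\rangle$. By Taylor's theorem,

$$B_{ij}=s_is_j\sum_k\ell''_{S_k}(M_k)w_{ki}w_{kj}+O(\varepsilon T_{ij}).$$

Since $|B_{ij}|\le CT_{ij}$ and $\langle|R_iR_j-1|\rangle\le C\sqrt\varepsilon$, it follows that

$$\langle R_iR_je^{B_{ij}}\rangle=1+s_is_j(\Gamma_{ij}+\Lambda_{ij})+O(\sqrt\varepsilon\,T_{ij}).$$

The left side lies between two positive constants, and $|\Lambda_{ij}|\le CT_{ij}$. Taking logarithms,

$$J_t(x)_{ij}=\Gamma_{ij}+\Lambda_{ij}+O\big(\sqrt\varepsilon\,T_{ij}+\Gamma_{ij}^2\big).$$

The diagonal entries of $\Gamma+\Lambda$ are $O(\varepsilon)$. By (17), the symmetric matrix $J_t-\Gamma-\Lambda$ therefore has absolute row sums $O(\sqrt\varepsilon)$, which bounds its norm. Lastly,

$$\sum_jJ_t(x)_{ij}^2\le C\sum_j(\Gamma_{ij}^2+T_{ij}^2)\le C\varepsilon .$$

This proves (ii). ∎
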